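# Regularization of Noor's variational inequality with a hemicontinuous operator and a nonlinear homeomorphism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho and Petrot regularized Noor's variational inequality for a hemicontinuous $g$-monotone operator, assuming that $g$ is affine, continuous and expanding. We ask which nonlinear homeomorphisms $g$ of a Hilbert space onto itself can be used instead. In finite dimensions, the method works for all solvable problems if and only if $g$ satisfies a form of Fermat's rule along lines. In every Hilbert space, it works for expanding homeomorphisms that are differentiable along lines, even if the derivative is not onto. It works for all bi-Lipschitz homeomorphisms if and only if the space is finite-dimensional. On $L^2(0,1)$, it fails for certain superposition operators that differ from the identity by mappings of arbitrarily small Lipschitz constant.

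**Keywords:** general variational inequality; regularization; hemicontinuous mapping; $g$-monotone mapping; bi-Lipschitz homeomorphism; superposition operator

## 1 Introduction and preliminaries

The existence theory of variational inequalities, which goes back to Browder [1] and to Hartman and Stampacchia [2], requires very little continuity from a monotone operator. Weak continuity along straight lines is enough. This follows from Minty's argument [3], and for an everywhere defined operator it also follows from Kato's theorem [4] that such an operator is demicontinuous.

Let $H$ be a real Hilbert space and $K\subset H$ be nonempty, closed and convex. For $A,g:H\to H$, Noor's *general variational inequality* [5] asks for $u\in g^{-1}(K)$ such that

$$\langle A(u),g(v)-g(u)\rangle\ge0\quad\text{for all }v\in g^{-1}(K).\tag{1.1}$$

The mapping $A$ is called:

- *$g$-monotone* if $\langle A(u)-A(v),g(u)-g(v)\rangle\ge0$ for all $u,v$;
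- *hemicontinuous* if $A(u+th)\rightharpoonup A(u)$ as $t\to0$, for all $u,h$;
- *demicontinuous* at $u$ if $u_n\to u$ implies $A(u_n)\rightharpoonup A(u)$.

Here $\rightharpoonup$ denotes weak convergence. The mapping $g$ is *expanding* if $\|g(u)-g(v)\|\ge\xi\|u-v\|$ for some $\xi>0$ and all $u,v$.

Let $A_1,\dots,A_N:K\to H$ be *inverse strongly monotone*, that is,

$$\langle A_i(x)-A_i(y),x-y\rangle\ge\lambda_i\|A_i(x)-A_i(y)\|^2$$

with $\lambda_i>0$. Let $S$ be the set of their common zeros, and let $\mathrm{GVI}_K(A,g,S)$ be the set of solutions $u$ of (1.1) with $g(u)\in S$. Extending work of Kim and Buong [6], Cho and Petrot [7] approximate a point of this set by the solutions $u_\alpha\in g^{-1}(K)$ of

$$\Big\langle A(u_\alpha)+\alpha^\mu\sum_{i=1}^NA_i(g(u_\alpha))+\alpha g(u_\alpha),\,g(v)-g(u_\alpha)\Big\rangle\ge0\quad\text{for all }v\in g^{-1}(K),\tag{1.2}$$

where $\mu\in(0,1)$ is fixed and $\alpha\to0^+$. They assume that $A$ is hemicontinuous and $g$-monotone, and that $g$ is continuous, expanding and affine.

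In this paper we ask: *for which nonlinear $g$ does this method still work?* The operator $A\circ g^{-1}$ is monotone, but hemicontinuity of $A$ controls it only along the curves $t\mapsto g(u+th)$. Minty's argument needs straight lines.

Earlier work avoids this difficulty by assumption. László [8] takes $g$ of type ql, which means that $g$ maps each segment $[u,v]$ into $[g(u),g(v)]$, and shows by examples that his results fail outside this class. Amini-Harandi and László [9, Theorem 2.2] allow general $g$, but in effect assume that $A\circ g^{-1}$ is continuous on finite-dimensional subspaces. Le, Dao and Théra [10] study proximal algorithms for monotone pairs under a condition on the range of $A+g$, up to a step size. Our results identify mappings $g$ for which the last two hypotheses follow from hemicontinuity of $A$.

Throughout, **$g$ is a homeomorphism of $H$ onto $H$**. By *data* we mean $K$, $\mu$ and $A_1,\dots,A_N$ as above, together with a hemicontinuous $g$-monotone mapping $A$.

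**Remark 1.1** If $\dim H<\infty$, every continuous expanding $g$ is such a homeomorphism: its range is closed, and it is open by invariance of domain. In infinite dimensions, surjectivity is an assumption.

**Definition 1.2** The homeomorphism $g$ is *admissible* if (1.2) has a solution for every $\alpha\in(0,1)$ and all data with $\mathrm{GVI}_K(A,g,S)\ne\emptyset$.

**Definition 1.3** We say that $g$ has:

1. *property* (D) if every hemicontinuous $g$-monotone mapping $A:H\to H$ is demicontinuous;
2. *property* (F), or satisfies *Fermat's rule along lines*, if the following holds. Let $\varphi:H\to\mathbb R$ be convex, continuous and Gâteaux differentiable, and let $u\in H$. Suppose that for every $h\in H$ there is $t_h>0$ with
$$\varphi(g(u+th))\ge\varphi(g(u))\quad\text{for }0<t<t_h.\tag{1.3}$$
Then $\nabla\varphi(g(u))=0$.

Property (F) excludes the behaviour seen in Peano's classical example $(y-x^2)(y-2x^2)$. That function has a local minimum at the origin along every line through it, but has no local minimum there.

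In Section 2 we prove

$$\text{(D)}\ \Longrightarrow\ \text{admissibility}\ \Longrightarrow\ \text{(F)},$$

and show that (D) also gives strong convergence. In Section 3 we prove that the three properties are equivalent when $\dim H<\infty$. We then show, in any Hilbert space, that an expanding homeomorphism has (D) if it is differentiable along lines. Finally, all bi-Lipschitz homeomorphisms are admissible exactly when $\dim H<\infty$.

We use the following known results.

**Lemma 1.4** [1–3] *Let $T:K\to H$ be monotone and demicontinuous. A point $x\in K$ satisfies $\langle T(x),y-x\rangle\ge0$ for all $y\in K$ if and only if $\langle T(y),y-x\rangle\ge0$ for all $y\in K$. Such a point exists if $K$ is bounded. It exists and is unique if $T$ is strongly monotone.*

**Lemma 1.5** [11] *A continuous convex function on $H$ is Gâteaux differentiable at a point if and only if its subdifferential there is a singleton. If this holds at every point, its gradient is demicontinuous.*

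**Lemma 1.6** [12] *Every monotone mapping $T:H\to H$ is locally bounded.*

For a $g$-monotone mapping $A$ and $u\in H$, define

$$J_A(u)=\{q\in H:\ \langle A(v)-A(u)-q,\,g(v)-g(u)\rangle\ge0\ \text{ for all }v\in H\}.$$

This set is closed and convex, and it contains $0$.

**Lemma 1.7** *Let $A$ be $g$-monotone and $v_n\to u$. Then a subsequence of $\{A(v_n)-A(u)\}$ converges weakly to an element of $J_A(u)$. In particular, if $J_A(u)=\{0\}$, then $A$ is demicontinuous at $u$.*

*Proof* By Lemma 1.6 applied to $A\circ g^{-1}$, the sequence is bounded. Take a weakly convergent subsequence and pass to the limit in $\langle A(v)-A(v_n),g(v)-g(v_n)\rangle\ge0$. The last assertion follows by applying this to every subsequence. □

## 2 Regularization

Under property (D), the problem reduces to the case $g=I$. The proof of the next theorem is therefore the standard argument of [6, 7], which we include for completeness.

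We also consider the proximal algorithm of [7]. Given $z_n\in g^{-1}(K)$ and $c_n,\alpha_n>0$, it finds $z_{n+1}\in g^{-1}(K)$ such that, for all $v\in g^{-1}(K)$,

$$\Big\langle c_n\Big[A(z_{n+1})+\alpha_n^\mu\sum_{i=1}^NA_i(g(z_{n+1}))+\alpha_ng(z_{n+1})\Big]+g(z_{n+1})-g(z_n),\,g(v)-g(z_{n+1})\Big\rangle\ge0.\tag{2.1}$$

**Theorem 2.1** *Let $g$ have property* (D), *and let the data satisfy $\mathrm{GVI}_K(A,g,S)\ne\emptyset$. Then:*

1. *problem* (1.2) *has a unique solution $u_\alpha$ for each $\alpha>0$, so $g$ is admissible;*
2. *$u_\alpha\to u^*$ as $\alpha\to0^+$, where $u^*$ is the unique minimizer of $\|g(\cdot)\|$ on $\mathrm{GVI}_K(A,g,S)$;*
3. *algorithm* (2.1) *is well defined, and $z_n\to u^*$ if $\alpha_n\to0$ and $\liminf_n c_n\alpha_n>0$.*

*Proof* Put $T=A\circ g^{-1}$, $B=\sum_iA_i$ and $T_\alpha=T+\alpha^\mu B+\alpha I$. By (D), $T$ is demicontinuous.

(1) The mapping $T_\alpha$ is demicontinuous and $\alpha$-strongly monotone on $K$. By Lemma 1.4, its variational inequality has a unique solution $x_\alpha$, and $u_\alpha=g^{-1}(x_\alpha)$.

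(2) The zero set of $A_i$ is the fixed point set of the nonexpansive mapping $I-\lambda_iA_i$, so it is closed and convex. By Lemma 1.4, the set $\Sigma=g(\mathrm{GVI}_K(A,g,S))$ is then closed and convex. Let $x^*=g(u^*)$ be its element of least norm.

Test the inequality for $x_\alpha$ with $x^*$. Since $\langle T(x_\alpha),x_\alpha-x^*\rangle\ge0$, we get

$$\alpha^\mu\sum_i\lambda_i\|A_i(x_\alpha)\|^2\le\alpha\langle x_\alpha,x^*-x_\alpha\rangle.$$

Hence $\|x_\alpha\|\le\|x^*\|$ and $A_i(x_\alpha)\to0$.

Suppose that $\alpha_k\to0$ and $x_{\alpha_k}\rightharpoonup z\in K$. Then

$$\lambda_i\|A_i(x_{\alpha_k})-A_i(z)\|^2\le\langle A_i(x_{\alpha_k})-A_i(z),x_{\alpha_k}-z\rangle\to0,$$

so $z\in S$. For $y\in K$, monotonicity gives

$$\langle T(y)+\alpha^\mu B(x_\alpha)+\alpha x_\alpha,\,y-x_\alpha\rangle\ge0,$$

and therefore $\langle T(y),y-z\rangle\ge0$. Thus $z\in\Sigma$ and $\|z\|\le\|x^*\|$, so $z=x^*$. It follows that $x_\alpha\rightharpoonup x^*$. Since $\|x_\alpha\|\le\|x^*\|$, the convergence is strong. Now apply $g^{-1}$.

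(3) Lemma 1.4 shows that the algorithm is well defined. Put $y_n=g(z_n)$. Test the inequalities for $y_{n+1}$ and $x_{\alpha_n}$ against each other, multiply the second by $c_n$, and add. This gives

$$(1+c_n\alpha_n)\|y_{n+1}-x_{\alpha_n}\|\le\|y_n-x_{\alpha_n}\|.$$

Hence, for some $\beta<1$ and all large $n$,

$$\|y_{n+1}-x^*\|\le\beta\|y_n-x^*\|+2\|x_{\alpha_n}-x^*\|.$$

By (2), $y_n\to x^*$. □

The next two proofs use an elementary observation. Let $K=[x_0,x_0+d]$ be a segment, and let $R:K\to H$ satisfy

$$\langle R(x_0),d\rangle<0,\qquad\langle R(x_0+td),d\rangle>0\quad(0<t\le1).\tag{2.2}$$

Then the variational inequality for $R$ on $K$ has no solution. Indeed, $x_0$ fails the test with $x_0+d$, and every other point fails the test with $x_0$.

**Proposition 2.2** *The following are equivalent:*

1. *$g$ has property* (D);
2. *problem* (1.1) *is solvable for every hemicontinuous $g$-monotone $A$ and every nonempty bounded closed convex $K$;*
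3. *$A+g$ is onto for every hemicontinuous $g$-monotone $A$.*

*Proof* By Lemma 1.4, (1) implies (2) and (3). If (1) fails, Lemma 1.7 gives a hemicontinuous $g$-monotone $A$, a point $u$, and $q\in J_A(u)\setminus\{0\}$.

Put $A'=A-A(u)-q/2$. Then $A'\circ g^{-1}$ satisfies (2.2) with $x_0=g(u)$ and $d=q$, so (2) fails.

If $A(v)+g(v)=A(u)+g(u)+q$, the definition of $J_A(u)$ gives $-\|g(v)-g(u)\|^2\ge0$. Then $v=u$ and $q=0$, a contradiction. So (3) fails. □

We now turn a failure of Fermat's rule into a solvable problem for which no regularized solution exists.

**Theorem 2.3** *If $g$ does not have property* (F), *there are data, with $K$ a compact segment and all $A_i=0$, such that $\mathrm{GVI}_K(A,g,S)\neq\emptyset$ but* (1.2) *has no solution for any $\alpha\in(0,1)$.*

*Proof* Let $\varphi$ and $u$ satisfy (1.3), with $p=\nabla\varphi(x_0)\ne0$, where $x_0=g(u)$. We may assume that $\varphi(x_0)=0$.

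*Step 1: We construct a hemicontinuous $g$-monotone mapping with a jump.* For $s\in[0,1]$, put $\varphi_s(x)=\varphi(x)+s\|x-x_0\|^2$, and define

$$T_0(x)=\int_0^1\mathbf 1_{\{\varphi_s(x)\ge0\}}\nabla\varphi_s(x)\,ds.$$

The integrand is a subgradient of the convex function $\max\{\varphi_s,0\}$ at $x$. Hence $T_0$ is monotone. Explicitly,

$$T_0(x)=(1-b(x))\nabla\varphi(x)+(1-b(x)^2)(x-x_0),\tag{2.3}$$

where $b(x_0)=0$ and

$$b(x)=\min\Big\{1,\max\Big\{0,\frac{-\varphi(x)}{\|x-x_0\|^2}\Big\}\Big\}\quad(x\ne x_0).$$

By Lemma 1.5, the $g$-monotone mapping $A_0=T_0\circ g$ is demicontinuous away from $u$. By (1.3), applied to $h$ and $-h$, we have $b(g(u+th))=0$ for small $|t|$. Thus (2.3) gives $A_0(u+th)\rightharpoonup p=A_0(u)$. So $A_0$ is hemicontinuous everywhere.

On the other hand, $\varphi(x_0-tp)=-t\|p\|^2+o(t)$, so $b(x_0-tp)=1$ for small $t>0$. Hence there is a positive multiple $d$ of $-p$ such that

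$$T_0(x_0)=p,\qquad T_0(x_0+td)=0\quad(0<t\le1).\tag{2.4}$$

*Step 2: We choose the data.* Let $K=[x_0,x_0+d]$, and take $c>0$ with $c|\langle p,d\rangle|>|\langle x_0,d\rangle|$. Put

$$A=\begin{cases}cA_0&\text{if }\langle x_0,d\rangle\ge0,\\ c(A_0-p)&\text{if }\langle x_0,d\rangle<0.\end{cases}$$

In both cases $A$ vanishes somewhere on $g^{-1}(K)$, so $\mathrm{GVI}_K(A,g,S)\ne\emptyset$.

Let $\alpha\in(0,1)$, $R=A\circ g^{-1}+\alpha I$ and $0<t\le1$. In the first case, the two inner products in (2.2) are

$$c\langle p,d\rangle+\alpha\langle x_0,d\rangle<0\quad\text{and}\quad\alpha\langle x_0,d\rangle+\alpha t\|d\|^2>0.$$

In the second case, they are

$$\alpha\langle x_0,d\rangle<0\quad\text{and}\quad c|\langle p,d\rangle|+\alpha\langle x_0,d\rangle+\alpha t\|d\|^2>0.$$

Thus (2.2) holds, and (1.2) has no solution. □

**Remark 2.4** If $g$ fails (F) on $H_1$, then $g\oplus I$ fails (F) on $H_1\oplus H_2$ for every Hilbert space $H_2$. To see this, extend $\varphi$ so that it does not depend on the second variable.

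## 3 Main results

We first determine all admissible homeomorphisms of a finite-dimensional space. For a given point $u$, we write

$$\Delta_th=\frac{g(u+th)-g(u)}{t}.$$

**Theorem 3.1** *Let $\dim H<\infty$ and let $g$ be a homeomorphism of $H$ onto itself. The following are equivalent:*

1. *every hemicontinuous $g$-monotone mapping is continuous;*
2. *$g$ is admissible;*
3. *$g$ satisfies Fermat's rule along lines;*
4. *there do not exist a point $u$, a unit vector $e$ and a function $\kappa:[0,\infty)\to[0,\infty)$ with $\kappa(r)=o(r)$ as $r\to0^+$, such that for every $h$,*
$$\langle e,g(u+th)-g(u)\rangle\le\kappa(\|g(u+th)-g(u)\|)\tag{3.1}$$
*for all sufficiently small $t>0$.*

In (4), the range of $t$ may depend on $h$, but $\kappa$ may not.

*Proof* Theorems 2.1 and 2.3 give (1) ⇒ (2) ⇒ (3).

*Step 1: We show that* (3) *implies* (4). Suppose that $u,e,\kappa$ satisfy (3.1). Put $\delta(0)=0$ and

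$$\delta(r)=\sup_{0<s\le r}\min\Big\{1,\frac{\kappa(s)}s\Big\},\qquad\tilde\delta(r)=\int_2^3\delta(ar)\,da,\qquad\chi(r)=2\int_0^r\tilde\delta(s)\,ds.$$

The function $\tilde\delta$ is continuous and nondecreasing, with $\tilde\delta(0)=0$ and $\tilde\delta(s)\ge\delta(2s)$. Hence $\chi$ is convex, nondecreasing and $C^1$, with $\chi'(0)=0$. Integrating over $[r/2,r]$ gives

$$\chi(r)\ge r\delta(r)\ge\min\{r,\kappa(r)\}.$$

Therefore

$$\varphi(x)=\chi(\|x-g(u)\|)-\langle e,x-g(u)\rangle$$

is convex and $C^1$, and it satisfies (1.3). Its gradient at $g(u)$ is $-e$, so (3) fails.

*Step 2: We show that* (4) *implies* (1). Let $A$ be hemicontinuous, $g$-monotone and discontinuous at $u$. After translations, we may assume that $u=g(u)=A(u)=0$. By Lemma 1.7, $J=J_A(0)\ne\{0\}$.

The convex set $J$ contains $0$, so it has nonempty interior in its linear span $V$. Choose $q\ne0$ and $\rho>0$ such that

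$$q+a\in J\quad\text{whenever }a\in V,\ \|a\|\le\rho.\tag{3.2}$$

Put $e=q/\|q\|$ and

$$\kappa(r)=\sup\{\langle e,g(v)\rangle:\ \|g(v)\|\le r,\ \|A(v)\|\le\rho\}.$$

Then $0\le\kappa(r)\le r$. For each $h$, hemicontinuity gives $\|A(th)\|\le\rho$ for small $t$, so (3.1) holds.

It remains to show that $\kappa(r)=o(r)$. If not, there are nonzero $v_n\to0$ with $\|A(v_n)\|\le\rho$ such that, along a subsequence,

$$\frac{g(v_n)}{\|g(v_n)\|}\to d,\qquad\langle q,d\rangle>0,\qquad A(v_n)\to a.$$

By Lemma 1.7, $a\in J\subset V$. Since $\|a\|\le\rho$, (3.2) gives $q+a\in J$. Hence

$$0\le\Big\langle A(v_n)-q-a,\frac{g(v_n)}{\|g(v_n)\|}\Big\rangle\to-\langle q,d\rangle<0,$$

a contradiction. Thus (4) fails. □

The next theorem gives conditions that are easy to check, two of which apply in every Hilbert space. Part (a) would be immediate if the derivative had dense range. However, Ives and Preiss [13] showed that a bi-Lipschitz homeomorphism of $\ell^2$ can have, at a point, a Gâteaux derivative that is not onto. The range of that derivative is a proper closed subspace. We deal with the missing directions by a category argument.

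**Theorem 3.2** *Let $g:H\to H$ be continuous, expanding and onto, and let $u\in H$. Suppose that one of the following holds:*

- (a) *for every $h$, the two-sided limit $Lh=\lim_{t\to0}\Delta_th$ exists in norm;*
- (b) *$g$ is strongly monotone and, for every $h$, the limit $\lim_{t\to0^+}\Delta_th$ exists in norm;*
- (c) *$\dim H<\infty$ and $g$ is Lipschitz near $u$.*

*Then every hemicontinuous $g$-monotone mapping is demicontinuous at $u$. If one of these conditions holds at each point, then $g$ has property* (D), *and Theorem* 2.1 *applies.*

*Proof* Let $A$ be hemicontinuous and $g$-monotone. We may assume that $u=g(u)=A(u)=0$. Put $J=J_A(0)$ and let $q\in J$. By Lemma 1.7, it suffices to prove that $q=0$.

For $t>0$ we have $\langle A(th)-q,\Delta_th\rangle\ge0$, and $A(th)\rightharpoonup0$ as $t\to0$. Consequently,

$$t_n\to0^+\ \text{ and }\ \Delta_{t_n}h\to w\quad\Longrightarrow\quad\langle q,w\rangle\le0.\tag{3.3}$$

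(a) Apply (3.3) to $h$ and $-h$, for every element of $J$. This gives

$$\langle a,Lh\rangle=0\quad\text{for all }a\in J,\ h\in H.\tag{3.4}$$

Suppose that $q\ne0$. By hemicontinuity, the sets

$$E_k=\{h:\ \langle A(th),q\rangle\le\tfrac12\|q\|^2\ \text{ for }0<t\le1/k\}$$

cover $H$. By Baire's theorem, some $E_k$ is dense in an open ball $U$, say with centre $h_0$ and radius $r$. Put

$$\varepsilon=\frac{\xi r}{2\|q\|},\qquad y=Lh_0+\varepsilon q,\qquad h_n'=n\,g^{-1}(y/n).$$

Then $\Delta_{1/n}h_n'=y$. Since $g$ is expanding,

$$\xi\|h_n'-h_0\|\le\|y-\Delta_{1/n}h_0\|\to\frac{\xi r}2.$$

So $h_n'\in U$ for large $n$. By density and the continuity of $g$, there are $h_n\in E_k\cap U$ with $\|\Delta_{1/n}h_n-y\|\le1/n$.

Since $h_n/n\to0$, Lemma 1.7 gives a subsequence along which $A(h_n/n)\rightharpoonup a\in J$. As $h_n\in E_k$, we have $\langle a,q\rangle\le\frac12\|q\|^2$. Pass to the limit in

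$$\langle A(h_n/n)-q,\Delta_{1/n}h_n\rangle\ge0$$

and use (3.4). We obtain the contradiction

$$0\le\langle a-q,y\rangle=\varepsilon\langle a-q,q\rangle\le-\frac\varepsilon2\|q\|^2.$$

(b) Let $m>0$ be a constant of strong monotonicity, and let $w=\lim_{t\to0^+}\Delta_tq$. Then $\langle q,w\rangle\ge m\|q\|^2$, so (3.3) gives $q=0$.

(c) The vectors $h_n=n\,g^{-1}(q/n)$ satisfy $\|h_n\|\le\|q\|/\xi$ and $\Delta_{1/n}h_n=q$. Along a subsequence, $h_n\to h$. The Lipschitz condition gives $\Delta_{1/n}h\to q$ along this subsequence. By (3.3), $q=0$. □

We next show that (c) has no counterpart in infinite dimensions. The obstruction is that a fixed proportion of every difference quotient can escape from all finite-dimensional subspaces.

**Lemma 3.3** *Let $\{e_k\}_{k\ge1}$ be an orthonormal basis of $H$, and let $Q_m$ be the orthogonal projection onto $\{e_1,\dots,e_m\}^\perp$. Let $g$ be a Lipschitz homeomorphism of $H$ onto itself. Suppose that, for some point $u$ and some $c>0$,*

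$$\liminf_{t\to0^+}\|Q_m\Delta_th\|\ge c\|h\|\tag{3.5}$$

*for all $m$ and all $h$ in a dense subset of $H$. Then $g$ does not have property* (F).

*Proof* Let $M$ be a Lipschitz constant of $g$, and let $\{h_j\}$ be a dense sequence of vectors satisfying (3.5). Choose $t_m$ strictly decreasing to $0$ such that

$$\|Q_m\Delta_th_j\|\ge c\|h_j\|-\frac1m\quad\text{for }j\le m,\ 0<t\le t_m.$$

Put $\rho_m=t_{m+1}/m$ and

$$\psi(x)=\max_{\|p\|\le1}\Big\{\langle p,x\rangle-\sum_{k\ge1}\rho_k\langle p,e_k\rangle^2\Big\}.$$

The function $\psi$ is convex and $1$-Lipschitz. It is the conjugate of a proper lower semicontinuous convex function, so $\partial\psi(x)$ is the set of maximizers. A maximizer exists by weak compactness, and it is unique by strict concavity. By Lemma 1.5, $\psi$ is Gâteaux differentiable. Clearly $\psi(0)=0$ and $\nabla\psi(0)=0$.

The sequence $\{\rho_k\}$ decreases. Taking $p=Q_mx/\|Q_mx\|$, or $p=0$ if $Q_mx=0$, we obtain $\psi(x)\ge\|Q_mx\|-\rho_m$. Hence

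$$\frac{\psi(t\Delta_th_j)}t\ge c\|h_j\|-\frac2m\quad\text{for }j\le m,\ t_{m+1}<t\le t_m.$$

The functions $h\mapsto\psi(t\Delta_th)/t$ are all $M$-Lipschitz. By density,

$$\liminf_{t\to0^+}\frac{\psi(t\Delta_th)}t\ge c\|h\|\quad\text{for every }h\in H.$$

Take $q$ with $\|q\|=c/(2M)$, and put $\varphi(x)=\psi(x-g(u))-\langle q,x-g(u)\rangle$. Then $\varphi(g(u))=0$ and

$$\liminf_{t\to0^+}\frac{\varphi(g(u+th))}t\ge\frac c2\|h\|.$$

So (1.3) holds, although $\nabla\varphi(g(u))=-q\ne0$. □

**Theorem 3.4** *For every $\varepsilon\in(0,1)$, there is a function $\gamma:\mathbb R\to\mathbb R$ with*

$$1-\varepsilon\le\frac{\gamma(x)-\gamma(y)}{x-y}\le1+\varepsilon\quad(x\ne y)\tag{3.6}$$

*such that the superposition operator $g(v)=\gamma\circ v$ on $L^2(0,1)$ fails property* (F). *In particular, $g$ is not admissible.*

*Proof* *Step 1: We define $\gamma$.* For a word $w=(w_1,\dots,w_n)\in\{-1,1\}^n$ with $n\ge1$, put

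$$x_w=\sum_{k=1}^n4^{-k}w_k,\qquad I_w=x_w+4^{-n}\big[-\tfrac12,\tfrac12\big].$$

Thus $I_{(\pm1)}=\pm[\frac18,\frac38]$. Each $I_w$ contains the two disjoint intervals $I_{(w,1)}$ and $I_{(w,-1)}$. Define $\theta=w_n$ on $I_w\setminus(I_{(w,1)}\cup I_{(w,-1)})$ for every word $w$, and $\theta=0$ at all remaining points. Put

$$\gamma(x)=x+\varepsilon\int_0^x\theta(y)\,dy.$$

Then (3.6) holds, so $g$ is a bi-Lipschitz homeomorphism of $L^2(0,1)$ onto itself. With $G=[-\frac12,\frac12]\setminus(I_{(1)}\cup I_{(-1)})$, the construction gives

$$\theta(x_w+4^{-n}y)=\theta(y)+w_n\mathbf 1_G(y)\quad(|y|\le\tfrac12).\tag{3.7}$$

*Step 2: We estimate the oscillation at every small scale.* Regard $(0,1)$ as a probability space, and let $r_1,r_2,\dots$ be the Rademacher functions. Put

$$u=\sum_{k\ge1}4^{-k}r_k,\qquad U_n=\sum_{k\ge1}4^{-k}r_{n+k},\qquad\Theta_\tau=\frac1\tau\int_u^{u+\tau}\theta(y)\,dy\quad(\tau\ne0).$$

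Then $u=x_{(r_1,\dots,r_n)}+4^{-n}U_n$ and $|U_n|\le\frac13$. Also, $U_n$ has the same distribution as $u$. For $n\ge1$ and $0<|s|\le\frac16$, (3.7) yields

$$\Theta_{4^{-n}s}=\frac1s\int_{U_n}^{U_n+s}\theta(y)\,dy+\frac{r_n}s\int_{U_n}^{U_n+s}\mathbf 1_G(y)\,dy.\tag{3.8}$$

The variance $V(s)$ of (3.8) does not depend on $n$, so $V(s/4)=V(s)$. By dominated convergence, $V$ is continuous on $0<|s|\le\frac16$. Since $r_n$ has mean zero and is independent of $U_n$,

$$V(s)\ge\mathbb E\Big[\Big(\frac1s\int_{U_n}^{U_n+s}\mathbf 1_G(y)\,dy\Big)^2\Big].$$

The variable $U_n$ lies in any given neighbourhood of $\frac13$, or of $-\frac13$, with positive probability. As $\frac13+\frac1{24}=\frac38$, it follows that $V(s)>0$ for $\frac1{24}<|s|\le\frac16$. Also $V(\pm\frac1{24})=V(\pm\frac16)>0$. Therefore

$$\nu=\min\{V(s):\ \tfrac1{24}\le|s|\le\tfrac16\}>0.$$

Every $\tau$ with $0<|\tau|\le\frac1{24}$ can be written as $4^{-n}s$ with $n\ge1$ and $\frac1{24}<|s|\le\frac16$. Here $n\to\infty$ as $\tau\to0$. Thus $\operatorname{Var}\Theta_\tau\ge\nu$. Moreover, by (3.8), for each fixed $m$ the variable $\Theta_\tau$ is independent of $(r_1,\dots,r_m)$ when $|\tau|$ is small.

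*Step 3: We verify* (3.5). Use the Haar basis, so that

$$Q_{2^m}f=f-\mathbb E[f\mid r_1,\dots,r_m].$$

Let $h=\sum_ja_j\mathbf 1_{F_j}$, where the $a_j$ are nonzero and the $F_j$ are distinct dyadic intervals of length $2^{-k}$. Such functions are dense in $L^2(0,1)$. At the point $u$,

$$\Delta_th=h+\varepsilon\sum_ja_j\mathbf 1_{F_j}\Theta_{ta_j}.$$

Fix $m\ge k$. For small $t>0$, Step 2 gives

$$Q_{2^m}\Delta_th=\varepsilon\sum_ja_j\mathbf 1_{F_j}\big(\Theta_{ta_j}-\mathbb E\Theta_{ta_j}\big),$$

and hence, by independence,

$$\|Q_{2^m}\Delta_th\|^2=\varepsilon^2\sum_ja_j^2|F_j|\operatorname{Var}\Theta_{ta_j}\ge\varepsilon^2\nu\|h\|^2.$$

Since $\|Q_mf\|$ is nonincreasing in $m$, (3.5) holds for all $m$ with $c=\varepsilon\sqrt\nu$. Lemma 3.3 and Theorem 2.3 complete the proof. □

**Corollary 3.5** *Let $H$ be a real Hilbert space and $\varepsilon\in(0,1)$. The following are equivalent:*

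1. *$\dim H<\infty$;*
2. *every bi-Lipschitz homeomorphism of $H$ onto itself is admissible;*
3. *every $g:H\to H$ such that $g-I$ is $\varepsilon$-Lipschitz is admissible.*

*Proof* Theorem 3.2(c) gives (1) ⇒ (2). By the contraction principle, the mappings in (3) are bi-Lipschitz and onto, so (2) ⇒ (3). An infinite-dimensional $H$ is isometrically isomorphic to $L^2(0,1)\oplus H_2$ for some $H_2$. Hence Theorem 3.4, Remark 2.4 and Theorem 2.3 give (3) ⇒ (1). □

The following examples show the scope of the hypotheses in Theorem 3.2.

**Example 3.6** Let $\gamma$ satisfy (3.6) and have left and right derivatives at every point. By dominated convergence, its superposition operator on $L^2(0,1)$ satisfies (b) everywhere, so it is admissible. Theorem 3.4 shows that the one-sided derivatives in (b) cannot be replaced by Lipschitz continuity.

**Example 3.7** Expansion cannot be omitted in (a) or (c). Consider the polynomial homeomorphism $g(x,y)=(x^3,y+x^2)$ of $\mathbb R^2$ and the convex $C^1$ function $\varphi(X,Y)=|Y|^{4/3}-X$. On each line through the origin, $|y+x^2|\ge x^2$ near the origin. There,

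$$\varphi(g(x,y))\ge|x|^{8/3}-|x|^3\ge0.$$

Since $\nabla\varphi(0)=(-1,0)$, the mapping $g$ is not admissible.

**Example 3.8** In (c), no weaker modulus of continuity can replace the Lipschitz condition. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0^+$. Put

$$\sigma(y)=y+\operatorname{sgn}(y)\,\omega(|y|),\qquad\ell(t)=\frac{\sigma(t)}t,\qquad\eta(x)=\int_0^{|x|}\ell(s)^{-1/2}\,ds.$$

On $(0,\infty)$, the function $\ell$ is nonincreasing and at least $1$, and it tends to infinity at $0$. So $\eta$ is $1$-Lipschitz and $\eta(x)=o(|x|)$. Define

$$g(x,y)=\big(x,\ \sigma(y+\eta(x))\big).$$

Its inverse $(X,Y)\mapsto(X,\sigma^{-1}(Y)-\eta(X))$ is Lipschitz, so $g$ is expanding. Its modulus of continuity is $O(\omega(t))$ as $t\to0^+$.

For $0<s\le t$ we have $\ell(s)\le(t/s)\ell(t)$, so $\eta(t)\ge\frac23t\,\ell(t)^{-1/2}$. Since $\eta(t)\le t$,

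$$\sigma(\eta(t))\ge\ell(t)\eta(t)\ge\tfrac23t\,\ell(t)^{1/2}.$$

Thus the inverse $\kappa$ of $\sigma\circ\eta$ on $[0,\infty)$ satisfies $\kappa(r)=o(r)$. On each line through the origin, $|y+\eta(x)|\ge\eta(x)$ near the origin, and hence $|x|\le\kappa(\|g(x,y)\|)$ there. This is (3.1) with $e=(1,0)$, so $g$ fails (F) and is not admissible. By Remark 2.4, the example extends to every dimension at least two.

**Example 3.9** Here is an explicit failure with $K=H$, based on the classical logarithmic spiral map of the plane. Regard $H=L^2((0,1);\mathbb C)$ as a real Hilbert space, and put

$$W(u)(s)=e^{is\log\|u\|}u(s),\qquad W(0)=0.$$

The mapping $W$ preserves norms. For $0<\|v\|\le\|u\|$,

$$\|W(u)-W(v)\|\le\|u-v\|+\|v\|\log\frac{\|u\|}{\|v\|}\le2\|u-v\|.$$

Its inverse is obtained by replacing $i$ with $-i$, so $W$ is bi-Lipschitz and onto.

Fix a unit vector $x_0$. Let $g=W+x_0$, and let $A(u)=W(u)/\|u\|$ with $A(0)=0$. Since $A(u)$ is a subgradient of the norm at $W(u)$, the mapping $A$ is $g$-monotone. It is continuous away from $0$, and hemicontinuous at $0$ by the Riemann–Lebesgue lemma.

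For $K=H$ and $A_i=0$, problem (1.1) has the unique solution $0$. Problem (1.2) reads

$$A(u)+\alpha W(u)=-\alpha x_0.$$

The norm of the left side is either $0$ or greater than $1$. So there is no solution for any $\alpha\in(0,1)$.

## 4 Conclusion

For a continuous expanding mapping $g$ of a Hilbert space onto itself, the affinity assumption in the method of Cho and Petrot can be replaced by differentiability along lines. It can be replaced by Lipschitz continuity exactly when the space is finite-dimensional. In finite dimensions, Fermat's rule along lines characterizes all homeomorphisms for which the method works. By Proposition 2.2, the same rule then characterizes the homeomorphisms for which the classical existence and surjectivity theorems extend to hemicontinuous $g$-monotone operators.

In infinite dimensions, we have shown that this rule is necessary, but we have not decided whether it is sufficient. Nonlinear mappings $g$ that are not onto are not treated here.
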